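\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathrsfs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
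\newcommand{\nm}{n_{\max}}
\newcommand{\tsw}{\tau_{\rm sw}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\im}{\mathrm{im}\,}

\title{\LARGE \bf
Exact Recovery from Poisoned Data without Protected Observability:\\
Fundamental Delays and Audited DeePC}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We consider a noise-free linear plant whose offline output data may be poisoned arbitrarily on the unprotected channels, while the online measurements are clean. The Secure DeePC algorithm of Shinohara, Sandberg, and Johansson becomes equivalent to model predictive control (MPC) if the plant is observable from the protected channels. It needs at least $(2m+1)T_\p$ steps, where $m$ is the number of inputs and $T_\p$ bounds the plant order $n$. We remove the observability assumption and shorten the transient. Given persistently exciting offline inputs, an order bound, and data fixed before a random dither is drawn, our algorithm, \textit{Audited DeePC}, almost surely solves exactly the MPC problem from an explicit time onward, even if no output is protected. This time adapts to the unknown set of attacked channels. When protected observability is known, it is $n+1$, and it falls to the controllability index plus one if there is no attack. We prove that the time is minimax optimal, up to one step in one boundary case, among schemes that recover the plant exactly with zero error probability. Deterministic schemes can be much slower, even without an attack.
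\end{abstract}

\section{Introduction}
\label{section:introduction}
Data-enabled predictive control (DeePC) \cite{Coulson} replaces the model in model predictive control (MPC) by recorded input-output (I/O) data, on the basis of the Fundamental Lemma \cite{Willems}. The stored record thereby becomes a target. Poisoning attacks on data-driven controllers have been constructed in \cite{Russo,Yu,Digge,Tsuboi}, and they can destabilize the closed loop.

Shinohara, Sandberg, and Johansson \cite{SSJ} studied the defense when the inputs and some output channels are protected and the remaining channels are corrupted arbitrarily. Their Secure DeePC ignores the unprotected data, dithers the input until it is persistently exciting, and then rebuilds the record. Their main theorem \cite[Theorem 1]{SSJ} states that, subject to feasibility, the controller is almost surely equivalent to MPC after a finite time. It requires the plant to be observable from the protected channels. Moreover, the excitation test cannot succeed quickly: with $m$ inputs and past horizon $T_\p$, the transient lasts at least $(2m+1)T_\p$ steps, whether or not an attack took place. Constraints on unprotected outputs are not enforced during these steps, so their number matters.

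Sharp sample counts are known for identification without offline data. Building on \cite{vanWaarde,CR}, Camlibel, van Waarde, and Rapisarda \cite{CWR} found the shortest experiment whose data exclude every other system within given complexity bounds. Its length is $n+L+m(L+1)$, where $n$ is the order and, when only an order bound is known, $L$ is the lag plus the slack in that bound. We show that the counterpart of their lower bound in the present setting, with $L$ adjusted for the protected data, is $n+mL+1$. It binds deterministic controllers, but a randomized controller can stop earlier and still be correct with probability one.

We keep the noise-free model and the clean online measurements of \cite{SSJ}, and make three contributions:
\begin{enumerate}
\item We propose \textit{Audited DeePC} and prove the conclusion of \cite[Theorem 1]{SSJ} for every protected set, including the empty one. The switch occurs almost surely by an explicit time $\tau^\star$, given in (\ref{eq:taustar}), which depends on the channels actually attacked. Under the hypotheses of \cite{SSJ}, $\tau^\star\le n+1$.
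\item We show that no scheme that recovers the plant exactly, with zero error probability, has a smaller worst-case time, even if it is told a set containing the attacked channels and is compared with $\tau^\star$ for that set. The two bounds coincide except in one boundary case, where they differ by at most one step.
\item We separate randomized from deterministic recovery. Without an attack, $\tau^\star=\nu+L+1$, where $\nu$ is the controllability index, whereas a deterministic scheme started at rest needs $n+mL+1$ steps.
\end{enumerate}

Several ingredients have precedents. Raising the rank of a data matrix by avoiding an affine set of inputs is the mechanism of \cite{vanWaarde,CWR}, and our index $L$ extends the lag bound of \cite{CR}. Confirming a fit by one further generic sample appears in parameter identification \cite{Sontag} and in early termination for sparse interpolation \cite{KL}. Secret random inputs are used against online attacks in watermarking \cite{Mo}. The difficulty here is that the samples come from one closed-loop trajectory, in which a wrong model may stay hidden behind a long delay. Our main technical step shows that learning and verification can share the same samples, so that the recovery time is the maximum of their durations and not the sum.

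Section~\ref{section:problem} sets up the problem. Section~\ref{section:limitation} proves the lower bounds. Section~\ref{section:algorithm} develops the algorithm and the main theorem. Section~\ref{section:example} evaluates the bounds on an example, and Section~\ref{section:conclusion} concludes.

\subsubsection*{Notation}
We write $[a,b]$ for an integer interval, $\col(\cdot)$ for vertical stacking, and $v^{[a,b]}\triangleq\col(v(a),\ldots,v(b))$, which is void if $a>b$. A subscript $\Gamma$ on an output, an output matrix, or a transfer matrix selects the rows in $\Gamma$. The block Hankel matrix of a signal $v$ with $q$ block rows is $\mathscr{H}_q(v)$. If it has full row rank, $v$ is \textit{persistently exciting (PE) of order $q$}.

\section{Problem Statement}
\label{section:problem}
This section recalls the model of \cite{SSJ} and defines the indices that govern the recovery time.

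\subsection{System Description and Poisoning Attack}
The unknown plant $\bar\Sigma=(\bar A,\bar B,\bar C)$ is the minimal system
\begin{align}
\label{eq:plant}
x(k+1)=\bar Ax(k)+\bar Bu(k),\quad y(k)=\bar Cx(k),
\end{align}
with $x(k)\in\R^n$, $u(k)\in\R^m$, and $y(k)\in\R^p$. The channels $\cP\triangleq[1,p]$ are split into a known protected set $\cS$, possibly empty, and an unprotected set $\U\neq\emptyset$.

An offline experiment on $[0,N-1]$ produces a trajectory $(\bu,\by)$. The controller receives $\bD\triangleq(\bu,\widetilde{\by})$ with $\widetilde{\by}=\by+\mathbf a$, where the attack $\mathbf a$ vanishes on $\cS$ and is otherwise arbitrary. The attacked channels $\A\triangleq\{i:\mathbf a_i\not\equiv0\}$ and the genuine channels $\G\triangleq\cP\setminus\A\supseteq\cS$ are unknown.

Online operation starts at $k=0$ with a given \textit{initial window} $(u,y)^{[-T_\p,-1]}$. At time $k$, the controller knows the uncorrupted data $(u,y)^{[-T_\p,k-1]}$. The prediction horizon is $T_\f\ge1$.

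\begin{assumption}
\label{assumption}
A bound $\nm\ge1$ with $n\le\nm\le T_\p$ is known, and $\bu$ is PE of order $n+T_\p+T_\f$.
\end{assumption}

The hypotheses of \cite[Theorem 1]{SSJ} imply Assumption~\ref{assumption} with $\nm=T_\p$. An \textit{instance} consists of a plant, an offline trajectory, an attack, and an initial window that satisfy Assumption~\ref{assumption}. It is fixed before the controller draws its random numbers. Thus the attacker may know the plant and the algorithm, but not the future dither.

\subsection{Structural Indices}
A system $\Sigma=(A,B,C)$ is \textit{admissible} if it is minimal and its order $n(\Sigma)$ lies in $[0,\nm]$. Its transfer matrix is $G$, and its Markov parameters are $M(a)\triangleq CA^{a-1}B$, $a\ge1$. Its controllability index $\nu(\Sigma)$ is the least $i$ for which $[B\ \cdots\ A^{i-1}B]$ has rank $n(\Sigma)$. Let $\cO_j\triangleq\col(C,\ldots,CA^{j-1})$, and let $\cN_\Gamma$ be the unobservable subspace of $(A,C_\Gamma)$. For $\cS\subseteq\Gamma\subseteq\cP$, define
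\begin{align*}
\ell_\Gamma(\Sigma)&\triangleq\min\{j\ge0:\cN_\Gamma\cap\ker\cO_j=\{0\}\},\\
L(\Sigma)&\triangleq\nm-n(\Sigma)+\ell_\cS(\Sigma).
\end{align*}
Here $\ell_\Gamma$ is the lag of the modes hidden from $\Gamma$. It vanishes exactly when $(A,C_\Gamma)$ is observable, and $\ell_\Gamma\le\ell_\cS\le L\le\nm$. With all indices evaluated at $\Sigma$, set $\kappa(\Sigma,\cP)\triangleq\nu+L$ and, for $\Gamma\ne\cP$,
\begin{align}
\label{eq:kappa}
\kappa(\Sigma,\Gamma)\triangleq\max\big\{\nu+L,\ n+\min\{m\ell_\Gamma+1,mL\}\big\}.
\end{align}
This number does not increase when $\Gamma$ grows. Unless stated otherwise, indices without an argument refer to $\bar\Sigma$, and $\ell\triangleq\ell_\G$. The recovery time studied in this paper is
\begin{align}
\label{eq:taustar}
\tau^\star\triangleq\kappa(\bar\Sigma,\G)+1.
\end{align}

We use three standard facts about an admissible $\Sigma$.

(F1) If $(A',B',C')$ is a minimal realization of $G_\Gamma$, there is a surjective $\Pi$ with $\ker\Pi=\cN_\Gamma$, $\Pi A=A'\Pi$, $\Pi B=B'$, and $C_\Gamma=C'\Pi$. In particular, the trajectories $(u,y_\Gamma)$ depend only on $G_\Gamma$.

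(F2) The rank of $\mathsf H\triangleq[M(a+b-1)]_{a,b\ge1}$ is the McMillan degree. Let $\mathsf H(\Gamma,j,i)$ be the submatrix with the first $i$ block columns and the following rows: the first $j$ block rows, and the $\Gamma$-rows of the first $\nm$ block rows. It is the product of a matrix with kernel $\cN_\Gamma\cap\ker\cO_j$ and $[B\ \cdots\ A^{i-1}B]$. Hence it has rank $n(\Sigma)$ if and only if $j\ge\ell_\Gamma(\Sigma)$ and $i\ge\nu(\Sigma)$.

(F3) The vector
\begin{align}
\label{eq:xi}
\xi_j(k)\triangleq\col\big(x(k-j),u^{[k-j,k-1]}\big)
\end{align}
is the state of a controllable system of order $n(\Sigma)+mj$ with input $u$.

\subsection{DeePC and Secure DeePC}
Given a record $(\bu,\widehat{\by})$, DeePC solves at time $k$
\begin{align}
\label{eq:DeePC}
\min_{g,u^\f,y^\f}~&J(u^\f,y^\f)\\
\mathrm{s.t.}~~&\mathscr H_{T_\p+T_\f}(\bu)g=\col(u^{[k-T_\p,k-1]},u^\f),~u^\f\in\cC_u^{T_\f},\nonumber\\
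&\mathscr H_{T_\p+T_\f}(\widehat{\by})g=\col(y^{[k-T_\p,k-1]},y^\f),~y^\f\in\cC_y^{T_\f},\nonumber
\end{align}
where $J$ is a tracking cost and $\cC_u,\cC_y$ are the constraint sets. The \textit{MPC problem} replaces the equalities by the dynamics (\ref{eq:plant}) started at the true state $x(k)$. The Fundamental Lemma \cite{Willems} states that if a trajectory of a controllable system of order $n$ has an input that is PE of order $n+q$, then its windows of length $q$ span all trajectories of length $q$.

Secure DeePC switches to (\ref{eq:DeePC}) one step after $u^{[-T_\p,k-1]}$ becomes PE of order $2T_\p$. Comparing the numbers of rows and columns of the Hankel matrix shows that its switching time is at least $(2m+1)T_\p$.

\section{Fundamental Limitations on the Recovery Time}
\label{section:limitation}
A \textit{recovery scheme} is a sequence of measurable rules. At each time, using $\bD$, the online data, and a random seed, it either chooses an input or stops and returns a transfer matrix $\widehat G$. Its stopping time is $\tau$. It is \textit{sound} if, on every instance, it stops with a wrong $\widehat G$ with probability zero. Rebuilding a record that spans the trajectories of length $T_\p+T_\f$, as Secure DeePC does, also determines the transfer matrix. The bounds below concern exact recovery in this sense. For a particular reference signal, a controller may agree with MPC earlier.

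Throughout this section, fix an instance with $n\ge1$ and zero initial window, and suppose that $\bu$ is PE of order $\nm+T_\p+T_\f$. The last condition ensures that Assumption~\ref{assumption} holds for every admissible plant. The proofs use soundness only on instances with the same dataset $\bD$.

\subsection{Plants That the Dataset Cannot Exclude}
Fix $\Gamma\neq\cP$ with $\cS\subseteq\Gamma\subseteq\G$, and let $j\triangleq\ell_\Gamma$. If $j\ge1$, choose $0\ne v\in\cN_\Gamma\cap\ker\cO_{j-1}$ and $h=0$. If $j=0$, let $v=0$ and let $h\in\R^p$ be the unit vector of a channel outside $\Gamma$. For signals that vanish in the remote past, consider
\begin{subequations}
\label{eq:perturbed}
\begin{align}
x(k+1)&=\bar Ax(k)+\bar Bu(k)+v\,s(k+j),\label{eq:pa}\\
y(k)&=\bar Cx(k)+h\,s(k),\label{eq:pb}\\
s(k)&=\theta^\top\xi(k),\qquad\theta\in\R^q.
\end{align}
\end{subequations}
The \textit{regressor} $\xi(k)\in\R^q$ is a fixed linear function of $x^{[k-\lambda,k-j]}$ and $u^{[k-\lambda,k-1]}$, where the \textit{depth} $\lambda$ lies in $[j,j+\nm-n]$.

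By (\ref{eq:pa}), $\xi(k)$ is a linear function of the values of $u$ and $s$ before time $k$, and this function does not involve $\theta$. The choice of $v$ and $h$ gives
\begin{align}
\label{eq:convolution}
y(k)=\sum_{a\ge1}\bar M(a)u(k-a)+\sum_{a\ge0}c_a\,s(k-a),
\end{align}
where $c_0\ne0$ and every $c_a$ vanishes on $\Gamma$. Indeed, $c_a=\bar C\bar A^{a+j-1}v$ if $j\ge1$, and only $c_0=h$ is nonzero if $j=0$. Hence (\ref{eq:perturbed}) defines a strictly causal time-invariant map $G_\theta$ from $u$ to $y$, with $G_0=\bar G$.

Call $\theta$ \textit{regular} if the values of $\xi(k)$, over all inputs and times, span $\R^q$. Call $\xi$ \textit{rich} if $\theta=0$ is regular. By (F3), $\xi_\lambda$ is rich.

\begin{lemma}
\label{lemma:family}
(a) Each $G_\theta$ has degree at most $n+\lambda-j$. Its minimal realization is the plant of an instance with dataset $\bD$, zero initial window, and no attack on $\Gamma$.

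(b) If $\xi$ is rich, almost every $\theta$ is regular. If $\theta$ is regular and $G_{\theta'}=G_\theta$, then $\theta'=\theta$.
\end{lemma}
\begin{proof}
(a) Take a finitely supported input that vanishes for $k\ge0$. For $k\ge\lambda$, $s(k)$ is a linear function of $x^{[k-\lambda,k-j]}$, and hence of $x(0),s(j),\ldots,s(k-1)$. By induction, all $s(k)$ with $k\ge j$ and all $x(k)$ with $k\ge0$ are linear functions of $x(0),s(j),\ldots,s(\lambda-1)$. The same holds for $y(k)$, $k\ge0$, since $h=0$ unless $j=0$. These output sequences form the column space of the matrix $\mathsf H$ of $G_\theta$. Its rank is therefore at most $n+\lambda-j\le\nm$.

By (\ref{eq:convolution}), $G_\theta$ and $\bar G$ have the same rows in $\Gamma$. By (F1), the new plant has an offline trajectory with input $\bu$ and output $\by_\Gamma$ on $\Gamma$. An attack outside $\Gamma$ turns this trajectory into $\bD$.

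(b) Choose inputs and times that give $q$ independent values of $\xi$ at $\theta=0$. Their determinant is a nonzero polynomial in $\theta$, which proves the first claim. If $G_{\theta'}=G_\theta$, each input yields the same $y$ under both parameters. It then yields the same $s$, because $c_0\neq0$, and thus the same $\xi$. So $(\theta-\theta')^\top\xi(k)=0$ for all inputs and times, and regularity gives $\theta'=\theta$.
\end{proof}

In online operation from the zero window, $\xi(k)$, $s(k)$, and $y(k)$ vanish for $k\le0$.

\subsection{Delay of Deterministic Schemes}
The first bound adapts the sample bound of \cite{CR,CWR} to protected data.

\begin{proposition}
\label{prop:deterministic}
Every sound deterministic scheme has $\tau\ge n+mL+1$, even if $\A=\emptyset$.
\end{proposition}
\begin{proof}
Take $\Gamma=\cS$, $\lambda=L$, and $\xi=\xi_L$, so that $q=n+mL$. Suppose that $\tau\le q$ on the true plant. Choose $\theta\ne0$ orthogonal to the vectors $\xi(1),\ldots,\xi(\tau-1)$ of that run. By induction, the same inputs give $s(k)=0$ in (\ref{eq:perturbed}) for $k\le\tau-1$. The scheme therefore sees the same data, and returns the same answer, for $G_\theta$ and $\bar G$. By Lemma~\ref{lemma:family}, both belong to instances and $G_\theta\ne\bar G$. This contradicts soundness.
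\end{proof}

\subsection{Delay Needed for Verification}
Even a correct guess of the plant takes time to confirm.

\begin{proposition}
\label{prop:verification}
Every sound scheme has $\tau\ge\nu+L+1$ almost surely.
\end{proposition}
\begin{proof}
Use the same family with $\theta=\col(\eta,0)$, where $\eta\ne0$ is orthogonal to all states of $\bar\Sigma$ reachable from the origin in $\nu-1$ steps. Then $s(k)=\eta^\top x(k-L)$. By induction, $s(k)=0$ for $k\le\nu+L-1$, whatever the input. For each seed, the event $\{\tau\le\nu+L\}$ and the answer returned on it are thus the same for $\bar G$ and for $G_\theta\neq\bar G$. The answer is wrong for one of them, so the event has probability zero.
\end{proof}

\subsection{Delay Needed for Learning}
A scheme could have any single plant built in as its guess, so the cost of learning must be measured over a class. Let $\mathfrak C$ consist of the instances with dataset $\bD$ and no attack on $\G$ whose plant $\Sigma$ satisfies
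\begin{align*}
n(\Sigma)=n,\quad\nu(\Sigma)\le\nu,\quad\ell_\cS(\Sigma)\le\ell_\cS,\quad\ell_\G(\Sigma)\le\ell.
\end{align*}
The fixed instance belongs to $\mathfrak C$. By monotonicity of $\kappa$, it has the largest value of (\ref{eq:taustar}) in $\mathfrak C$.

\begin{proposition}
\label{prop:learning}
Let $\A\ne\emptyset$. For every sound scheme, there is an instance in $\mathfrak C$ on which, almost surely, $\tau\ge n+m\ell+1$, and $\tau\ge n+m\ell+2$ if $n<\nm$.
\end{proposition}
\begin{proof}
Take $\Gamma=\G$. After the scheme stops, continue with zero inputs.

\textit{Step 1: a general bound.} Let $\xi$ be any rich regressor of dimension $q$. Draw $\theta$ from the standard Gaussian law, independently of the seed. For a fixed seed, $\xi(k)$ is a measurable function of $s(1),\ldots,s(k-1)$. The event $\{\tau\le t+1\}$ and the answer returned on it are determined by $s(1),\ldots,s(t)$.

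Given the past, each $s(k)$ is a linear observation of $\theta$. By induction, the law of $\theta$ given $s(1),\ldots,s(t)$ is Gaussian, and its covariance is the orthogonal projector onto $\{\xi(1),\ldots,\xi(t)\}^\perp$. If these vectors do not span $\R^q$, this law has no atoms. By Lemma~\ref{lemma:family}(b), at most one regular $\theta$ has $G_\theta=\widehat G$. On the other hand, $\theta$ is almost surely regular, and soundness and Fubini's theorem show that a returned answer is almost surely correct. Hence
\begin{align}
\label{eq:span}
\mathbb P\big(\tau\le t+1,\ \mathrm{span}\{\xi(1),\ldots,\xi(t)\}\ne\R^q\big)=0.
\end{align}
Now choose $\xi=\xi_\ell$, $\lambda=\ell$, and $q=n+m\ell$. Taking $t=q-1$ gives $\tau\ge q+1$ almost surely.

\textit{Step 2: one more sample.} Suppose $n<\nm$. At $\theta=0$, the values of $\xi_{\ell+1}$ span $q+m$ dimensions, so one of its components, $\chi$, is not a linear function of $\xi_\ell$. Then $\xi'\triangleq\col(\xi_\ell,\chi)$ is a rich regressor of depth $\ell+1$ and dimension $q+1$. We compare the two Gaussian models with regressors $\xi$ and $\xi'$.

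For a fixed seed, let $\mathcal E\subseteq\R^q$ be the set of paths $s(1),\ldots,s(q)$ for which $\tau\le q+1$ and $\xi(1),\ldots,\xi(q)$ are independent. This set is the same in both models, since they share (\ref{eq:pa}) and (\ref{eq:pb}). In each model, $s(k)$ is Gaussian given the past. Its standard deviation is the distance of the current regressor from the span of the earlier ones, which is positive along $\mathcal E$ in both models. So in each model the probability of $\mathcal E$ is the integral of a positive function over $\mathcal E$.

By (\ref{eq:span}) for $\xi'$ with $t=q$, this probability is zero in the second model for almost every seed. Hence $\mathcal E$ is Lebesgue null, and it has probability zero in the first model too. Together with (\ref{eq:span}) for $\xi$ and $t=q$, this gives $\tau\ge q+2$ almost surely in the first model.

\textit{Step 3: choice of the instance.} By Fubini's theorem, the bounds hold almost surely for almost every fixed $\theta$ of the first model. There, $G_\theta$ has degree at most $n$. Its matrices $\mathsf H(\cS,\ell_\cS,\nu)$ and $\mathsf H(\G,\ell,\nu)$ are polynomial in $\theta$ and have rank $n$ at $\theta=0$, hence for almost every $\theta$. By (F2) and Lemma~\ref{lemma:family}(a), almost every $\theta$ gives an instance in $\mathfrak C$.
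\end{proof}

\begin{corollary}
\label{cor:lower}
For every sound scheme, there is an instance in $\mathfrak C$ on which $\tau\ge\tau^\star-1$ almost surely. If $\A=\emptyset$, or $n<\nm$, or $\ell=\ell_\cS$, the bound improves to $\tau\ge\tau^\star$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:verification} if $\kappa(\bar\Sigma,\G)=\nu+L$, and Proposition~\ref{prop:learning} otherwise. If $n=\nm$ and $\ell=\ell_\cS$, then $L=\ell$, so the second term of (\ref{eq:kappa}) is $n+m\ell$.
\end{proof}

The scheme in Corollary~\ref{cor:lower} may be tailored to $\mathfrak C$, and in particular to $\G$. This is the precise, and narrower, sense in which it may be ``told'' the attacked channels: it receives them as a hint and must remain sound if the hint is false. We make no optimality claim against a scheme that may trust the hint, since that amounts to enlarging $\cS$.

\section{Audited DeePC}
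\label{section:algorithm}
We now attain $\tau^\star$ without knowing $\G$ or any index of the plant. The algorithm rests on three ideas:
\begin{itemize}
\item Treat the stored channels as hypotheses, and test them against the response to a dithered input.
\item For each set of channels that might be genuine, fit the rest of the plant online. Accept a fitted system once the number of samples reaches its own threshold (\ref{eq:kappa}).
\item Replace the offline record by a trajectory of the accepted system. This need not be the original trajectory, which is why protected observability can be dropped.
\end{itemize}
Algorithm~\ref{algorithm} summarizes the procedure. Assumption~\ref{assumption} holds throughout this section, and the initial window is arbitrary.

\begin{algorithm}[t]
\caption{Audited DeePC}
\label{algorithm}
\begin{algorithmic}[1]
\Statex \hspace{-6mm} \textbf{Input:} $\bD$, initial window, $\cS$, $\nm$, $T_\p$, $T_\f$, $J$, $\cC_u$, $\cC_y$, $\W$.
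\State Compute $\widetilde G$ and the retained sets; $\tsw\leftarrow+\infty$.
\For{$k=0,1,2,\ldots$}
\If{$2\le k<\tsw$}
\State Compute the candidates $(\Sigma,\Gamma)$ at $t=k-1$.
\If{some candidate satisfies (T1)--(T3)}
\State $\tsw\leftarrow k$; generate $\widehat{\by}$ from this candidate.
\EndIf
\EndIf
\If{$k<\tsw$}
\State Apply $u(k)=u^0(k)+w(k)$.
\Else
\State Solve (\ref{eq:DeePC}) and apply the first input of $u^\f$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{$k=0$: Stored Models}
For each channel $r$, fit $\widetilde{\by}_r(k)$ by least squares as a linear function of $\bu^{[k-T_\p,k-1]}$ and $\widetilde{\by}_r^{[k-T_\p,k-1]}$, over $k\in[T_\p,N-1]$. Let $\widetilde G_r$ be the transfer function of the fitted recursion, and stack these rows into $\widetilde G$.

If $r\in\G$, an exact fit exists by the Cayley--Hamilton theorem, since $T_\p\ge n$. By the Fundamental Lemma, every exact fit holds along all trajectories. Therefore,
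\begin{align}
\label{eq:genuine}
\widetilde G_\G=\bar G_\G.
\end{align}

For $\cS\subseteq\Gamma\subseteq\cP$, the \textit{stored model} $(A^\Gamma,B^\Gamma,C^\Gamma)$ is a minimal realization of $\widetilde G_\Gamma$, void if $\Gamma=\emptyset$. We \textit{retain} $\Gamma$ if this model has order at most $\nm$ and admits $(u,y_\Gamma)^{[-T_\p,-1]}$ as a trajectory. The window then fixes its state $z^\Gamma(-T_\p)$, and we simulate it with the online input:
\begin{align*}
z^\Gamma(k+1)=A^\Gamma z^\Gamma(k)+B^\Gamma u(k),\quad k\ge-T_\p.
\end{align*}
By (F1), every $\Gamma$ with $\widetilde G_\Gamma=\bar G_\Gamma$ is retained.

\subsection{$k<\tsw$: Dithered Control and Auditing}
As in \cite{SSJ}, we apply $u(k)=u^0(k)+w(k)$. The dither $w(k)$ is i.i.d.\ with a density supported on a set $\W$, which may be arbitrarily small. We assume that the Pontryagin difference $\cC_u\ominus\W$ is nonempty. The nominal input $u^0(k)\in\cC_u\ominus\W$ is any measurable function of the data available at time $k$. One choice is the output-truncated DeePC of \cite{SSJ}, with a default value when it is infeasible. For the analysis, we let this policy run forever, which changes nothing before $\tsw$.

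For a retained $\Gamma\ne\cP$ and $j\in[0,\nm]$, define
\begin{align}
\phi(k)&\triangleq\col\big(z^\Gamma(k-j),u^{[k-j,k-1]},y^{[k-j,k-1]}\big),\nonumber\\
\psi(k)&\triangleq\col\big(\phi(k),y(k)\big).\label{eq:psi}
\end{align}
Given data up to time $t\geq1$, compute the least-squares solution
\begin{align*}
\widehat\Theta\triangleq[y(1)\ \cdots\ y(t)]\,[\phi(1)\ \cdots\ \phi(t)]^\dagger.
\end{align*}
The stored model and the recursion $y(k)=\widehat\Theta\phi(k)$ define a strictly proper transfer matrix. Its minimal realization $\Sigma$ gives a \textit{candidate} $(\Sigma,\Gamma)$. If $\cP$ is retained, its stored model is a further candidate, with $\Gamma=\cP$. A pair $(\Sigma,\Gamma)$, with $\Gamma$ retained, \textit{passes at $t$} if:
\begin{itemize}
\item[(T1)] $\Sigma$ is admissible and $G_\Gamma=\widetilde G_\Gamma$;
\item[(T2)] $(u,y)^{[-T_\p,t]}$ is a trajectory of $\Sigma$;
\item[(T3)] $t\ge\kappa(\Sigma,\Gamma)$.
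\end{itemize}

The analysis starts from a rank estimate. It makes no controllability assumption, so it also applies to signals built from a forged model.

\begin{lemma}
\label{lemma:rank}
Let $\psi(k)=f(k)+\sum_{a=1}^k\Psi(a)u(k-a)$, $k\ge1$, be any vector signal with nonrandom $f$ and $\Psi$. Put
\begin{align*}
\cR_i\triangleq\im[\Psi(1)\ \cdots\ \Psi(i)],\quad\cZ_t\triangleq\im[\psi(1)\ \cdots\ \psi(t)],
\end{align*}
with $\cR_0=\cZ_0=\{0\}$. Almost surely, for every $t$, the largest $i\in[0,t]$ with $\cR_i\subseteq\cZ_t$ satisfies
\begin{align}
\label{eq:rank}
\dim\cZ_t\ge\dim\cR_i+t-i.
\end{align}
\end{lemma}
\begin{proof}
Let $\V_{i,k}\triangleq\cR_i+\cZ_k$, and fix $0\le i<k$. Modulo $\cR_i$, the terms with $a\le i$ drop out of $\psi$. Hence $\V_{i,k-1}$ is determined by $u(0),\ldots,u(k-i-2)$. Modulo $\cR_i$, the vector $\psi(k)$ equals $\Psi(i+1)u(k-i-1)$ plus a function of the same inputs.

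Condition on these inputs. Then $u(k-i-1)$ has a density. If $\cR_{i+1}\not\subseteq\V_{i,k-1}$, its values with $\psi(k)\in\V_{i,k-1}$ form an empty set or a proper affine subspace. So, almost surely, for all $0\le i<k$,
\begin{align}
\label{eq:growth}
\cR_{i+1}\not\subseteq\V_{i,k-1}\ \Rightarrow\ \dim\V_{i,k}=\dim\V_{i,k-1}+1.
\end{align}

Now take $i$ as in the statement. The case $i=t$ is immediate. If $i<t$, then $\V_{i,k}\subseteq\cZ_t$ for $k\le t$, while $\cR_{i+1}\not\subseteq\cZ_t$. Thus (\ref{eq:growth}) applies for $k=i+1,\ldots,t$, which gives (\ref{eq:rank}).
\end{proof}

The next lemma is a version, with known protected rows, of the classical uniqueness argument for partial realizations \cite{Tether,Massey}.

\begin{lemma}
\label{lemma:realization}
Let $\Sigma$ and $\Sigma'$ be admissible with $G_\cS=G'_\cS$. If $M(a)=M'(a)$ for all $a\le\nu(\Sigma)+L(\Sigma)$, then $G=G'$.
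\end{lemma}
\begin{proof}
In this proof, all indices refer to $\Sigma$. Suppose that the Markov parameters first differ at $\rho>\nu+L$, in entry $(r,c)$. Then $r\in\U$, and $\sigma\triangleq\rho-\nu-\ell_\cS>\nm-n$.

Border $\mathsf H(\cS,\ell_\cS,\nu)$ with row $r$ of the block rows $\ell_\cS+1,\ldots,\ell_\cS+\sigma$ and with column $c$ of the block columns $\nu+1,\ldots,\nu+\sigma$. For $\Sigma$ and $\Sigma'$, this gives
\begin{align*}
X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix},\quad
X'=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}+\Delta\end{bmatrix},
\end{align*}
because every entry outside the last block lies in a protected row or has Markov index below $\rho$. Entry $(\alpha,\beta)$ of $\Delta\in\R^{\sigma\times\sigma}$ has Markov index $\rho+\alpha+\beta-\sigma-1$. It is zero for $\alpha+\beta\le\sigma$ and nonzero for $\alpha+\beta=\sigma+1$, so $\Delta$ is nonsingular.

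By (F2), both $X_{11}$ and $X$ have rank $n$. Hence $X_{21}=K_1X_{11}$, $X_{12}=X_{11}K_2$, and $X_{22}=K_1X_{11}K_2$ for some $K_1,K_2$. Block elimination reduces $X'$ to $\mathrm{diag}(X_{11},\Delta)$, of rank $n+\sigma>\nm$. This contradicts the admissibility of $\Sigma'$.
\end{proof}

Return to the signal (\ref{eq:psi}) for fixed $\Gamma$ and $j$. For a system $\Sigma$, let $\Psi_\Sigma(a)$, $a\ge1$, be the impulse response from $u$ to $\psi$ when $\Sigma$ generates $y$ and the stored model generates $z^\Gamma$. Put $\cR_i(\Sigma)\triangleq\im[\Psi_\Sigma(1)\ \cdots\ \Psi_\Sigma(i)]$ and $\cR(\Sigma)\triangleq\bigcup_i\cR_i(\Sigma)$. The stored model and all initial conditions are fixed before the dither is drawn. Hence Lemma~\ref{lemma:rank} applies with $\Psi=\Psi_{\bar\Sigma}$, whether or not the stored model is correct.

\begin{lemma}
\label{lemma:structure}
Let $(\Sigma,\Gamma)$ satisfy (T1) and (T2), and let $q\triangleq n(\Sigma)+mj$.

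(a) $\cZ_t\subseteq\cR(\Sigma)$ and $\dim\cR(\Sigma)\le q$.

(b) If $j\ge\ell_\Gamma(\Sigma)$, then $\dim\cR_i(\Sigma)\ge\min\{i,q\}$ for all $i$, and there is $\Theta$ with $y=\Theta\phi$ for all $\col(\phi,y)\in\cR(\Sigma)$.
\end{lemma}
\begin{proof}
Let $x$ be the state of $\Sigma$ along the trajectory in (T2), and let $\Pi$ be the map of (F1) onto the state of the stored model. Both $\Pi x(-T_\p)$ and $z^\Gamma(-T_\p)$ explain the initial window, so they are equal, and $z^\Gamma=\Pi x$ throughout. The same identity holds along impulse responses. In both cases, $\psi(k)=E\xi_j(k)$ for one matrix $E$ with $q$ columns.

Consequently, $\cR_i(\Sigma)$ is the image under $E$ of the $i$-step reachable subspace of the system in (F3). By controllability, $\cR(\Sigma)=\im E$, which proves (a).

Let $j\ge\ell_\Gamma(\Sigma)$. If the $\phi$-part of $E\xi_j$ is zero, the inputs in $\xi_j$ are zero and its state component lies in $\cN_\Gamma\cap\ker\cO_j=\{0\}$. So the map $\xi_j\mapsto\phi$ is injective. This gives $\Theta$ and shows that $E$ is injective. Finally, the reachable subspaces of a controllable system grow strictly until they fill the state space.
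\end{proof}

We can now show that the test almost surely accepts no wrong system, although the candidate is chosen from the same data on which it is tested.

\begin{lemma}
\label{lemma:sound}
Almost surely, every pair $(\Sigma,\Gamma)$ that passes at some $t$ has $G=\bar G$.
\end{lemma}
\begin{proof}
Work on the event of probability one on which Lemma~\ref{lemma:rank} holds for the finitely many signals (\ref{eq:psi}) and, if $\cP$ is retained, for the residual $y-C^\cP z^\cP$. Let $(\Sigma,\Gamma)$ pass at $t$. By (T1) and (\ref{eq:genuine}), $G_\cS=\bar G_\cS$. By (T3) and Lemma~\ref{lemma:realization}, it suffices to prove
\begin{align}
\label{eq:goal}
M(a)=\bar M(a)\quad\text{for all }a\le t.
\end{align}

If $\Gamma=\cP$, the residual vanishes up to time $t$. For this signal, $\cZ_t=\{0\}$, so (\ref{eq:rank}) forces $i=t$. Its impulse response $\bar M-M$ therefore vanishes up to $t$, which is (\ref{eq:goal}).

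Let $\Gamma\ne\cP$. If $\ell_\Gamma(\Sigma)=\ell_\cS(\Sigma)$, then $(\Sigma,\cS)$ also passes, and we replace $\Gamma$ by $\cS$. Take $j=\ell_\Gamma(\Sigma)$ and $q=n(\Sigma)+mj$. Let $i\le t$ be maximal with $\cR_i(\bar\Sigma)\subseteq\cZ_t$. By Lemma~\ref{lemma:structure}(a),
\begin{align*}
\cR_i(\bar\Sigma)\subseteq\cZ_t\subseteq\cR(\Sigma).
\end{align*}
For $a\le i$, the columns of both $\Psi_{\bar\Sigma}(a)$ and $\Psi_\Sigma(a)$ thus satisfy the relation $y=\Theta\phi$ of Lemma~\ref{lemma:structure}(b). Their $y$-parts are $\bar M(a)$ and $M(a)$. Their $\phi$-parts depend on the system only through its earlier Markov parameters. Induction on $a$ gives
\begin{align*}
M(a)=\bar M(a)\ \text{ for }a\le i,\qquad\cR_i(\bar\Sigma)=\cR_i(\Sigma).
\end{align*}

It remains to exclude $i<t$. In that case, (\ref{eq:rank}) and Lemma~\ref{lemma:structure} give
\begin{align*}
q\ge\dim\cZ_t\ge\min\{i,q\}+t-i.
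\end{align*}
This forces $i<q$, and hence $q\ge\dim\cZ_t\ge t$. By (T3), $t\ge\min\{q+1,\,n(\Sigma)+mL(\Sigma)\}$, and $L(\Sigma)\ge j$. So $L(\Sigma)=j$ and $\dim\cZ_t=t=q$.

The equality $L(\Sigma)=j$ means that $n(\Sigma)=\nm$ and $\ell_\Gamma(\Sigma)=\ell_\cS(\Sigma)$. By our replacement, $\Gamma=\cS$. The pair $(\bar\Sigma,\cS)$ satisfies (T1) and (T2), so Lemma~\ref{lemma:structure}(a) gives $\cZ_t\subseteq\cR(\bar\Sigma)$ and $\dim\cR(\bar\Sigma)\le n+mj\le q$. Therefore $\cZ_t=\cR(\bar\Sigma)$, which contradicts the maximality of $i$.
\end{proof}

Conversely, the true plant is found as soon as its threshold is reached.

\begin{lemma}
\label{lemma:complete}
Almost surely, for every $\Gamma\supseteq\cS$ with $\widetilde G_\Gamma=\bar G_\Gamma$ and every $t\ge\kappa(\bar\Sigma,\Gamma)$, one of the candidates for $\Gamma$ passes at $t$.
\end{lemma}
\begin{proof}
It suffices to find a candidate with transfer matrix $\bar G$. For $\Gamma=\cP$, this is the stored model. Otherwise, take $j=\ell_\Gamma$ and $q=n+mj\le t$. Lemmas~\ref{lemma:rank} and~\ref{lemma:structure}, applied to $\bar\Sigma$, give $\dim\cZ_t\ge\min\{i,q\}+t-i\ge q$ for some $i\le t$. Hence $\cZ_t=\cR(\bar\Sigma)$.

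By Lemma~\ref{lemma:structure}(b), the least-squares problem has zero residual. So $y=\widehat\Theta\phi$ holds on $\cZ_t$, which contains the columns of every $\Psi_{\bar\Sigma}(a)$. The impulse response of the plant therefore satisfies the recursion that defines the candidate, and $G=\bar G$.
\end{proof}

\subsection{$k=\tsw$: Regeneration of the Offline Record}
Given the accepted system, choose an initial state for which the input $\bu$ produces the protected outputs $\by_\cS$. Let $\widehat{\by}$ be the full output from this state.

\begin{corollary}
\label{cor:record}
Almost surely, $\widehat{\by}$ is well defined, $(\bu,\widehat{\by})$ is a trajectory of $\bar\Sigma$, and
\begin{align*}
\widehat{\by}(k)-\by(k)=\bar C\bar A^kx_0,\quad k\in[0,N-1],
\end{align*}
for some $x_0\in\cN_\cS$. If $(\bar A,\bar C_\cS)$ is observable, then $\widehat{\by}=\by$ and $\mathbf a=\widetilde{\by}-\widehat{\by}$ on all of $[0,N-1]$.
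\end{corollary}
\begin{proof}
By Lemmas~\ref{lemma:sound} and~\ref{lemma:complete}, a system is accepted and it is a minimal realization of $\bar G$. A suitable initial state therefore exists. The outputs $\widehat{\by}$ and $\by$ belong to the same input, so they differ by a free response. Its protected part vanishes for $N\ge n$ steps, which gives $x_0\in\cN_\cS$.
\end{proof}

The remaining ambiguity is unavoidable. Shifting the offline initial state within $\cN_\cS$ and compensating through the attack leaves all available data unchanged.

\subsection{$k\ge\tsw$: DeePC on the Regenerated Record}
This ambiguity has no effect on control, as our main result shows.

\begin{theorem}
\label{theorem}
Suppose that the plant (\ref{eq:plant}) is minimal and Assumption~\ref{assumption} holds. For every protected set $\cS$, every initial window, and every attack fixed before the dither is drawn, Algorithm~\ref{algorithm} has the following properties almost surely.
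\begin{enumerate}
\item The input satisfies $u(k)\in\cC_u$ for $0\le k<\tsw$, and
\begin{align*}
\tsw\le\tau^\star\le n+mL+1\le(m+1)\nm+1.
\end{align*}
\item At every $k\ge\tsw$, problem (\ref{eq:DeePC}) has the same feasible pairs $(u^\f,y^\f)$ and the same minimizers as the MPC problem. If that problem is feasible at $\tsw$ and recursively feasible, the closed loop thus has the performance and the constraint satisfaction of MPC from $\tsw$ onward.
\end{enumerate}
Under the conditions of Section~\ref{section:limitation}, the algorithm attains the least possible worst-case recovery time over $\mathfrak C$ among sound schemes if $\A=\emptyset$, or $n<\nm$, or $\ell=\ell_\cS$. Otherwise, it is within one step of that time.
\end{theorem}
\begin{proof}
The input constraint follows from $u^0(k)\in\cC_u\ominus\W$. By (\ref{eq:genuine}) and Lemma~\ref{lemma:complete}, a candidate passes at $t=\kappa(\bar\Sigma,\G)\ge1$. Hence $\tsw\le\tau^\star$. The other inequalities follow from $\nu\le n\le\nm$ and $L\le\nm$.

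By Corollary~\ref{cor:record} and the Fundamental Lemma, the Hankel matrices in (\ref{eq:DeePC}) generate exactly the trajectories of $\bar\Sigma$ of length $T_\p+T_\f$. Since $(\bar A,\bar C)$ is observable and $T_\p\ge n$, the past window determines $x(k)$. The equalities in (\ref{eq:DeePC}) are therefore solvable for $g$ exactly when $y^\f$ is the response to $u^\f$ from $x(k)$. This proves the second claim.

Finally, the scheme that returns the accepted transfer matrix is sound by Lemma~\ref{lemma:sound}. By the first claim, it stops by time $\tau^\star$ on every instance in $\mathfrak C$. Corollary~\ref{cor:lower} gives the lower bound.
\end{proof}

In the setting of \cite{SSJ}, the time no longer depends on $m$ or $T_\p$.

\begin{corollary}
\label{cor:observable}
Suppose that $n\geq1$ and that $(\bar A,\bar C_\cS)$ is known to be observable. Take for $\nm$ the degree of $\widetilde G_\cS$. Then, almost surely, $\tsw\le n+1$, and $\tsw\le\nu+1$ if $\A=\emptyset$. Both bounds are optimal in the sense of Corollary~\ref{cor:lower}.
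\end{corollary}
\begin{proof}
The computation of $\widetilde G$ does not use $\nm$. By (\ref{eq:genuine}) and observability, $\nm=n$ and $\ell=\ell_\cS=L=0$. Apply Theorem~\ref{theorem}.
\end{proof}

Theorem~\ref{theorem} is consistent with the non-informativity result \cite[Proposition 3]{SSJ}, which concerns the worst attack. When $\A=\U$, the bound $\tau^\star$ gains nothing from the unprotected data. It is also consistent with \cite{CWR}. When $\tsw\le n+mL$, other admissible systems may still explain the data. These systems vary with the dither, and Lemma~\ref{lemma:sound} shows that a plant fixed in advance is misidentified with probability zero.

Algorithm~\ref{algorithm} examines up to $2^{|\U|}$ sets. Two sets per step suffice at a small price. Let $\Gamma_t\supseteq\G$ contain the channels $r$ for which a minimal realization of $\widetilde G_r$ has order at most $\nm$ and admits $(u,y_r)^{[-T_\p,t]}$ as a trajectory.

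\begin{corollary}
\label{cor:fast}
If only $\cS$ and $\Gamma_t$ are examined at $t$, the second claim of Theorem~\ref{theorem} still holds, and almost surely
\begin{align*}
\tsw\le\max\{\tau^\star,\ n+\nm+1\}.
\end{align*}
Moreover, $\tsw\le\tau^\star$ if $\A=\emptyset$ or $\ell=\ell_\cS$.
\end{corollary}
\begin{proof}
Lemmas~\ref{lemma:sound} and~\ref{lemma:complete} hold for all sets simultaneously. Apply Lemma~\ref{lemma:rank} to the prediction residual of each channel, as in the case $\Gamma=\cP$ of Lemma~\ref{lemma:sound}. Almost surely, for $r\in\Gamma_t$, the first $t$ Markov parameters of $\widetilde G_r-\bar G_r$ vanish. This difference has degree at most $n+\nm$, so it is zero once $t\ge n+\nm$. Lemma~\ref{lemma:complete} then applies to $\Gamma_t$, and $\kappa(\bar\Sigma,\Gamma_t)\le\kappa(\bar\Sigma,\G)$. For the last claim, apply Lemma~\ref{lemma:complete} to $\Gamma_t=\cP$ if $\A=\emptyset$, and to $\cS$ otherwise.
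\end{proof}

\section{Numerical Example}
\label{section:example}
We evaluate the bounds on a plant whose indices can be found by hand. The figures come from the formulas above, and no simulation is involved.

\subsection{Settings}
Consider a chain of ten masses, each with an actuator and a position sensor:
\begin{align*}
y(k+2)=2y(k+1)-y(k)-Ky(k)+u(k),
\end{align*}
where $K\in\R^{10\times10}$ is tridiagonal with nonzero off-diagonal entries. With the state $\col(y(k),y(k+1))$, we have $m=10$, $n=20$, $\nu=2$, and $\ell_\emptyset=2$. If $u\equiv0$ and $y_1\equiv0$, the equations give successively $y_2\equiv0,\ldots,y_{10}\equiv0$. Hence $\ell_\Gamma=0$ whenever $1\in\Gamma$. We take $T_\p=30$, a zero initial window, and an offline input that is PE of order $60+T_\f$.

\subsection{Results}
Table~\ref{table} compares the switching times. In the first two rows, the end sensor is protected and observability is known. The transient shrinks from at least $630$ steps to at most $21$, or to at most $3$ without an attack. In the last three rows, no output is protected and $L=12$, so \cite[Theorem 1]{SSJ} does not apply. Audited DeePC needs at most $42$ steps, whereas every sound deterministic scheme needs at least $141$.

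\begin{table}[t]
\caption{Switching times for the chain of ten masses.}
\label{table}
\centering
\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{cccccc}
\hline
$\cS$ & $\nm$ & $\A$ & Audited & Any sound & Secure\\
 & & & DeePC & deterministic & DeePC\\
\hline
$\{1\}$ & 20 & $\emptyset$ & $\le3$ & $\ge21$ & $\ge630$\\
$\{1\}$ & 20 & nonempty & $\le21$ & $\ge21$ & $\ge630$\\
$\emptyset$ & 30 & $\emptyset$ & $\le15$ & $\ge141$ & --\\
$\emptyset$ & 30 & $[2,10]$ & $\le22$ & $\ge141$ & --\\
$\emptyset$ & 30 & $\cP$ & $\le42$ & $\ge141$ & --\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{section:conclusion}
For noise-free plants with clean online measurements, observability from the protected channels is not needed to regain MPC-equivalent operation after offline poisoning. The time required for exact recovery is the larger of a verification delay and a learning delay, and the latter depends on the modes hidden from the channels that were left intact. Audited DeePC attains this time without knowing those channels, with a possible excess of one step when $\A\ne\emptyset$, $n=\nm$, and $\ell<\ell_\cS$.

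As in \cite{SSJ}, feasibility of the MPC problem after the switch is a hypothesis, and the theorem does not guarantee output constraints before it. The acceptance test also relies on exact rank computations. A quantitative version for noisy data and an extension to online attacks remain open.

\end{document}
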